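\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Hutchinson's Trace Estimator and the Sample Size Modulo Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how close Hutchinson's estimator with $n$ samples can get to the trace of a worst-case positive semi-definite matrix of arbitrary size. The smallest attainable relative error is exactly $1/n$ for odd $n$, exactly $4/(3n)$ for $n\equiv2\pmod 4$, and between $2^{-2n^2}$ and $n^{-c\sqrt n}$ when $4$ divides $n$. In the last case, for $n^{-o(\sqrt n)}\le\epsilon=o(1/n)$, the worst-case probability of an error below $\epsilon$ is asymptotically half of what the normal approximation predicts. These results show how far Skorski's tail bound, stated without a leading factor for all sample sizes, can be taken. It fails as stated. For large $n$ we prove such a bound with the optimal exponent, on a range of $\epsilon$ that is asymptotically optimal whenever $4\nmid n$.
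\end{abstract}

\section{Introduction}

\subsection{Background}

Let $A\neq0$ be a symmetric positive semi-definite $m\times m$ matrix, for instance the Hessian of a convex loss, accessible through matrix-vector products. Hutchinson's estimator~\cite{hutch} of $\tr(A)$ averages $z^TAz$ over independent uniform sign vectors $z^{(1)},\dots,z^{(n)}\in\{-1,1\}^m$. Its relative error is
\begin{align}
\err_n(A)\triangleq\frac{1}{n\,\tr(A)}\sum_{k=1}^n (z^{(k)})^TAz^{(k)}-1 .
\end{align}
The usual tail bounds have the form $2\exp(-cn\epsilon^2)$, and are void until $n\epsilon^2$ exceeds a constant. The bound of Skorski~\cite[Theorem~2]{skorski} is different. It states that
\begin{align}\label{eq:claim}
\Pr[|\err_n(A)|\ge\epsilon]\le\exp\Big(-\frac{n\epsilon^2}{2(1-8\epsilon/3)}\Big)
\end{align}
for all $n\ge1$ and $0<\epsilon<3/8$. As there is no leading factor, it promises that every sample size reaches every accuracy with positive probability.

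Two examples show that this is too much to ask. Write $J_m$ for the all-ones matrix. One sample has error $\pm1$ on $J_2$, so $|\err_n(J_2)|\ge1/n$ for odd $n$. On $J_3$ one sample has error $2$ or $-2/3$. If the former occurs $j$ times, then $n\,\err_n(J_3)=\frac23(4j-n)$, so $|\err_n(J_3)|\ge4/(3n)$ for $n\equiv2\pmod4$. Neither example says anything when $4\mid n$, and larger matrices could conceivably be worse. This leads to the problem studied here.

\begin{framed}
\begin{quote}
Which accuracies can $n$ samples reach on \emph{every} matrix, and with what probability? Where does a tail bound without a leading factor hold?
\end{quote}
\end{framed}

\subsection{Related Work}

High-confidence guarantees are due to Avron and Toledo~\cite{avron}, Roosta-Khorasani and Ascher~\cite{roosta}, and Cortinovis and Kressner~\cite{ck}. The comparison with the chi-square law goes back to Achlioptas~\cite{ach} and was refined by Skorski and Temperoni~\cite{st}. For small $n\epsilon^2$, the best dimension-free tool we know of is the Berry--Esseen theorem. Its additive error of order $n^{-1/2}$ leaves no guarantee once $n\epsilon$ is below a constant.

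The number four is familiar from Hadamard matrices. De~Launey and Levin~\cite{dll} showed that the random walk with steps $(z_iz_j)_{i<j}$ has period four, found the frequencies at which its characteristic function has modulus one, and proved a local limit theorem. Davis~\cite{davis} extended the latter to $n\ge Cm^3$. We use the same lattice of frequencies and the same expansion around it. However, that walk cannot return to the origin unless $n\ge m$, whereas here $m$ is unrestricted.

Worst-case lower bounds on small-ball probabilities are known as reverse Littlewood--Offord inequalities. For signed sums of unit vectors they can depend on the parity of $n$, as shown by Hollom, Portier and Souza~\cite{hps} and by Hollom and Sorkin~\cite{hs}. The summands there are symmetric. Ours are not, which is the main difficulty when $4\mid n$.

\section{Contribution}

\subsection{Summary}

\begin{itemize}
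\item \textbf{Exact Extremal Matrices.} For every $n$ not divisible by four, no matrix of any size is a worse obstruction than $J_2$ or $J_3$.
\item \textbf{Multiples of Four.} Here the obstruction drops below every power of $1/n$, although it never disappears. We find the asymptotic worst-case success probability for $n^{-o(\sqrt n)}\le\epsilon=o(1/n)$.
\item \textbf{No Leading Factor.} For large $n$ we prove a corrected form of~\eqref{eq:claim}. Its exponent is optimal, and so, asymptotically, is its range when $4\nmid n$.
\end{itemize}

\subsection{Preliminaries}

Suprema and infima over $A$ range over non-zero positive semi-definite matrices of all sizes. We define the \emph{resolution} and the \emph{success probability} of the estimator by
\begin{align}
\rho_n&\triangleq\sup_A\ \min_{z^{(1)},\dots,z^{(n)}}|\err_n(A)|,\\
p_n(\epsilon)&\triangleq\inf_A\ \Pr[|\err_n(A)|<\epsilon].
\end{align}
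The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|X\|_q=(\E|X|^q)^{1/q}$, and $g$ for a standard Gaussian variable or vector. Flipping the coordinates of $z$ in a set $I$ gives $z^{\oplus I}$.

In the proofs we normalize $\tr(A)=1$ and put $X(z)=z^TAz-1$. Then $X\ge-1$, $\E X=0$, and
\[
\sigma^2\triangleq\E X^2=2\sum_{i\ne j}a_{ij}^2\le2 .
\]
The sum of $n$ independent copies of $X$ is $S_n=n\,\err_n(A)$.

\subsection{Results}

\subsubsection{Attainable Accuracy}

\begin{theorem}[Resolution]\label{thm:res}
For every $n\ge1$ with $4\nmid n$,
\begin{align}
\rho_n=\begin{cases}1/n,& n\text{ odd},\\ 4/(3n),& n\equiv2\pmod 4,\end{cases}
\end{align}
and the supremum is attained by $J_2$ and $J_3$, respectively. For every $n$ with $4\mid n$,
\begin{align}\label{eq:res4}
2^{-2n^2}\le\rho_n\le n^{-c\sqrt n}.
\end{align}
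\end{theorem}

The exact values come from a structural fact. If $S_n$ never lies in $[-1,1]$, then an isoperimetric argument forces the sign of $X$ to be the same Boolean function as for $J_3$. The upper bound in~\eqref{eq:res4} follows from the next theorem.

\subsubsection{Success Probability}

\begin{theorem}[Multiples of Four]\label{thm:ball}
Let $4\mid n$. For all $r\ge1$ and $\epsilon\ge n^{-r}$,
\begin{align}\label{eq:lower}
p_n(\epsilon)\ge\frac{\epsilon\sqrt n}{2\sqrt\pi}\Big(1-Cn\epsilon^2-\frac{Cr^2}{n}\Big).
\end{align}
Conversely, if $n\to\infty$ and $n\epsilon\to0$, then
\begin{align}\label{eq:upper}
p_n(\epsilon)\le(1+o(1))\frac{\epsilon\sqrt n}{2\sqrt\pi}.
\end{align}
\end{theorem}

The two bounds agree for $n^{-o(\sqrt n)}\le\epsilon=o(1/n)$. Their value is half of $\epsilon\sqrt{n/\pi}$, the normal approximation at the worst variance $\sigma^2=2$. To prove~\eqref{eq:lower} we show that (a) the characteristic function is large only near a lattice, (b) only a sublattice of rank $O(r)$ matters, however large $m$ is, and (c) the skewness of $X$ is too weak to cause cancellation on that sublattice.

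\begin{corollary}[Sample Size at Low Confidence]\label{cor:size}
Let $\epsilon\to0$ and $\epsilon\log(1/\epsilon)\le\gamma=o(\sqrt\epsilon)$. The least $n$ with $p_n(\epsilon)\ge\gamma$ is $(4\pi+o(1))\gamma^2/\epsilon^2$, and it is eventually a multiple of four.
\end{corollary}

\subsubsection{Tail Bound}

Let $H(\epsilon)=\frac12(\epsilon-\log(1+\epsilon))$.

\begin{theorem}[No Leading Factor]\label{thm:tail}
For every $\eta>0$ there is $n_0$ such that, for all $n\ge n_0$ and all non-zero positive semi-definite $A$,
\begin{align}\label{eq:tail}
\Pr[|\err_n(A)|\ge\epsilon]\le e^{-nH(\epsilon)},
\end{align}
provided that $4\nmid n$ and $\epsilon\ge(1+\eta)\rho_n$, or that $4\mid n$ and $\epsilon\ge n^{-c\sqrt n}$.
\end{theorem}

If $4\nmid n$ and $\epsilon\le\rho_n$, the left side equals $1$ for $J_2$ or $J_3$. The exponent is also optimal for each fixed $\epsilon$. Indeed, $\err_n(J_m)$ tends in law to $\chi_n^2/n-1$ as $m\to\infty$, and the upper tail of this limit is $e^{-n(H(\epsilon)+o(1))}$ by Cram\'er's theorem. The new part of Theorem~\ref{thm:tail} is the range $\epsilon=O(1/n)$; the rest uses classical methods.

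\subsection{Comparison with Related Work}

Table~\ref{tab:cmp} collects the results. For a numerical example take $\epsilon=10^{-3}$. With $n=1330$ samples the estimator fails surely on $J_3$. With the smaller number $n=1001$ it has a positive chance of success on every matrix.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Source & Sample size & $\rho_n$ & $p_n(\epsilon)$\\
\midrule
Berry--Esseen & any & $O(1/n)$ & no lower bound\\
\textbf{this work} & odd & $1/n$ & $0$\\
\textbf{this work} & $2\bmod4$ & $4/(3n)$ & $0$\\
\textbf{this work} & $0\bmod4$ & $\le n^{-c\sqrt n}$ & $\sim\frac12\epsilon\sqrt{n/\pi}$\\
\bottomrule
\end{tabular}
\smallskip
\caption{The last column assumes $n\to\infty$ and $n^{-o(\sqrt n)}\le\epsilon=o(1/n)$.}
\label{tab:cmp}
\end{table}

Since $H(\epsilon)\sim\epsilon^2/4$, the exponent in~\eqref{eq:claim} is also too large, by a factor of two for small $\epsilon$. That factor arises because the variance computation in~\cite{skorski} treats $z_iz_j$ and $z_jz_i$ as uncorrelated. Our remarks refer to the version of December 2020.

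\section{Auxiliary Results}

\subsubsection{Standard Tools}

For $v=(v_{ij})_{i<j}$, with the convention $v_{ji}=v_{ij}$, let $F_v(z)=\sum_{i<j}v_{ij}z_iz_j$. Thus $\|F_v\|_2=|v|$.

\begin{lemma}[Hypercontractivity~\cite{bonami}]\label{lem:hyper}
For $q\ge2$ we have $\|F_v\|_q\le(q-1)|v|$.
\end{lemma}

\begin{lemma}[Edge Isoperimetry~\cite{harper}]\label{lem:iso}
At least $|U|\log_2(2^m/|U|)$ edges of the cube leave any non-empty set $U\subseteq\{-1,1\}^m$.
\end{lemma}

We also use the Berry--Esseen theorem. For $n$ independent copies of a centered variable $Y$, the distribution function of the standardized sum is within $C\|Y\|_3^3/(\|Y\|_2^3\sqrt n)$ of the normal one.

\subsubsection{Characteristic Function of the Quadratic Chaos}

Put $\phi(v)=\E e^{\ii F_v}$. Let $\Lambda$ be the lattice of vectors $\frac\pi2k$, where $k$ has integer entries and every degree $\sum_{j\neq i}k_{ij}$ is even. The first claim below is from~\cite{dll}. The second has a constant independent of $m$, and its proof uses decoupling in the manner of~\cite{ctv}.

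\begin{lemma}[Large Values of $\phi$]\label{lem:phi}
For $\ell\in\Lambda$ we have $\phi(v+\ell)^4=\phi(v)^4$. Moreover,
\begin{align}
|\phi(v)|\le1-c\min\{1,\dist(v,\Lambda)^2\}.
\end{align}
\end{lemma}

\begin{proof}
Let $k$ be an integer vector and let $O$ be its set of vertices of odd degree. Since $e^{\ii\pi z_iz_j/2}=\ii z_iz_j$,
\begin{align}\label{eq:char}
e^{\ii F_{\pi k/2}(z)}=\ii^{\sum_{i<j}k_{ij}}\prod_{i\in O}z_i .
\end{align}
This gives the first claim.

Let $s=1-|\phi(v)|$, and write $v=w+\frac\pi2k$ with $k$ integer and $|w_{ij}|\le\pi/4$. We first show that
\begin{align}\label{eq:sw}
s\ge c\min\{1,|w|^2\}.
\end{align}
By considering a random cut, choose an index set $U$ such that the numbers $q_i=\sum_{j\notin U}w_{ij}^2$, $i\in U$, sum to at least $|w|^2/2$. Let $I_1\subseteq U$ and $I_2\subseteq U^c$ be uniformly random, let $I=I_1\cup I_2$, and put $\zeta_i=z_i\mathbf 1[i\in I]$. With $F=F_v$,
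\begin{align*}
B&\triangleq F(z)-F(z^{\oplus I_1})-F(z^{\oplus I_2})+F(z^{\oplus I})\\
&=4\sum_{i\in U,\,j\notin U}v_{ij}\zeta_i\zeta_j .
\end{align*}
Some unit complex number $\omega$ satisfies $\|e^{\ii F}-\omega\|_2^2=2s$. Each of the four points is uniform, so $\|e^{\ii B}-1\|_2\le4\sqrt{2s}$. That is, $1-\E\cos B\le16s$.

Replacing $v$ by $w$ does not change $\cos B$. The $\zeta_i$ are independent, with $\E e^{2\ii a\zeta_i}=1-\sin^2a$. Put $L_i=2\sum_{j\notin U}w_{ij}\zeta_j$ and $N=\sum_{i\in U}\sin^2L_i$. Then
\[
\E\cos B=\E\prod_{i\in U}(1-\sin^2L_i)\le\E e^{-N}.
\]
In the same way,
\[
2\,\E\sin^2L_i=1-\prod_{j\notin U}(1-\sin^22w_{ij})\ge c\min\{1,q_i\}.
\]
Also $\E\sin^4L_i\le\min\{1,\E L_i^4\}\le C\min\{1,q_i\}^2$. Hence $\E N\ge c\min\{1,|w|^2\}$ and, by the triangle inequality, $\|N\|_2\le C\,\E N$. The Paley--Zygmund inequality gives $\Pr[N\ge\E N/2]\ge c$. Thus $16s\ge\E(1-e^{-N})\ge c\min\{1,\E N\}$, which proves~\eqref{eq:sw}.

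If $O=\emptyset$, then $\dist(v,\Lambda)\le|w|$ and we are done. Otherwise~\eqref{eq:char} gives
\[
|\phi(v)|=\Big|\E\Big[(e^{\ii F_w}-1)\prod_{i\in O}z_i\Big]\Big|\le|w|.
\]
So $s\ge1-|w|$, which together with~\eqref{eq:sw} yields $s\ge c$.
\end{proof}

\subsubsection{Discrete Gaussians}

The discrete Gaussian on a lattice $\Gamma$ gives each $y\in\Gamma$ probability proportional to $e^{-|y|^2/2}$. The first two bounds below are standard, following Banaszczyk~\cite{ban}. The third saves a factor $d$ over the estimate by $\E|y|^6$.

\begin{lemma}[Cubic Forms]\label{lem:dg}
Let $y$ be the discrete Gaussian on a lattice of rank $d\ge1$. Let $P$ be a real homogeneous cubic with $|P(x)|\le|x|^3$ for all $x$. Then
\begin{align*}
\E e^{|y|^2/4}\le2^{d/2},\quad\E|y|^4\le Cd^2,\quad\E P(y)^2\le Cd^2 .
\end{align*}
\end{lemma}

\begin{proof}
We work in the span of the lattice $\Gamma$. The Fourier transform of $e^{-|y|^2/4}$ is pointwise at most $2^{d/2}$ times that of $e^{-|y|^2/2}$. Poisson summation gives the first bound. The second follows by integrating $\Pr[|y|^2>s]\le\min\{1,2^{d/2}e^{-s/4}\}$ against $2s\,ds$.

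For a polynomial $R$,
\[
\int R(y)e^{-|y|^2/2+\ii\xi\cdot y}dy=(2\pi)^{d/2}e^{-|\xi|^2/2}\,\E_gR(g+\ii\xi).
\]
Poisson summation therefore gives $\E R(y)=\E_\xi\E_gR(g+\ii\xi)$, where $\xi$ is the discrete Gaussian on $2\pi\Gamma^*$ and $\Gamma^*$ is the dual lattice.

Take $R=P^2$, fix $\xi$, and put $Y=P(g+\ii\xi)$. Since $P$ is real and odd, $\E_gY$ is purely imaginary, so its square is non-positive. By the Gaussian Poincar\'e inequality,
\[
\operatorname{Re}\E_gY^2\le\E_g|Y-\E_gY|^2\le\E_g|\nabla P(g+\ii\xi)|^2 .
\]
By polarization, the symmetric trilinear form of $P$ has norm at most $C$. So the right side is at most $C\,\E_g(|g|^4+|\xi|^4)$. Now apply the second bound to $\xi$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:res}}

The lower bounds for $4\nmid n$ were given in the Introduction. For the upper bounds, suppose that no sum of $n$ values of $X$ lies in $[-1,1]$. We show that then $n\equiv2\pmod4$, and that some such sum lies in $[-4/3,4/3]$.

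\subsubsection{A Wide Gap}

The value $0$ is not attained. Call $z$ \emph{low} if $X(z)<0$ and \emph{high} otherwise. Let $\beta$ be the smallest high value. Let $-\alpha$ and $-\alpha-\Delta$ be the largest and smallest low values. Then $0<\alpha\le1$ and $0\le\Delta<1$.

The sums $s_j=j\beta-(n-j)\alpha$ increase from negative to positive, so $s_j<-1$ and $s_{j+1}>1$ for some $j$. The first inequality forces $n-j\ge2$. Thus $s_{j+1}$ contains a low summand, and $s_{j+1}-\Delta$ is also a sum of $n$ values. It is positive, hence larger than $1$. Subtracting $s_j$ gives
\begin{align}\label{eq:gap}
\alpha+\beta-\Delta>2 .
\end{align}
In particular $\beta>1$.

\subsubsection{Only Four Coordinates Matter}

Call a pair $i\ne j$ \emph{heavy} if $|a_{ij}|>1/4$. We claim that flipping a coordinate $i$ that lies in no heavy pair never changes the sign of $X$.

Suppose that $z$ is low and $z^{\oplus i}$ is high. If $z^{\oplus j}$ is a low neighbour of $z$, then $j\ne i$, and by~\eqref{eq:gap},
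\begin{align*}
X(z^{\oplus\{i,j\}})&=X(z^{\oplus i})+X(z^{\oplus j})-X(z)+8a_{ij}z_iz_j\\
&\ge\beta-\Delta-2>-\alpha .
\end{align*}
So $z^{\oplus\{i,j\}}$ is high. Let $U$ be the connected component of $z$ in the subgraph of the cube induced by the low points. By induction along paths, all of $U^{\oplus i}$ is high, and the $i$-th coordinate is constant on $U$. Since $X$ is even, the four sets $\pm U$ and $\pm U^{\oplus i}$ are disjoint. By Lemma~\ref{lem:iso}, at least $2|U|$ edges leave $U$. They all end at high points.

Now sum the identity
\[
4X(y)=\sum_{j}\big(X(y)-X(y^{\oplus j})\big)
\]
over $y\in U$. The edges inside $U$ cancel, and we get $-4|U|\le-2|U|(\alpha+\beta)$. This contradicts~\eqref{eq:gap} and proves the claim.

A heavy pair has $a_{ii}a_{jj}>1/16$, and so $a_{ii}+a_{jj}>1/2$. Hence any two heavy pairs intersect, and they form a triangle or a star. A star with centre $i$ and $k\ge1$ leaves gives $k/16<a_{ii}(1-a_{ii})\le1/4$, so $k\le3$. After relabelling, and padding $A$ with zeros if necessary, the sign of $X$ depends only on $z_1,\dots,z_4$.

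\subsubsection{Identifying the Sign}

Let $\bar X=\E[X\mid z_1,\dots,z_4]$. It exceeds $1$ on high patterns and lies in $[-1,0)$ on low ones. Up to a global sign there are eight patterns, which the product $z_1z_2z_3z_4$ splits into two classes of four. Each $z_iz_j$ with $i<j\le4$, and hence $\bar X$, sums to zero over each class. So each class contains exactly one high pattern.

Up to a global sign, these two patterns differ in exactly one coordinate. After permuting the coordinates and changing their signs, we conclude that
\[
z\text{ is high}\iff z_1=z_2=z_3 .
\]
Put $\mu=\E[X\mid\text{high}]=2(a_{12}+a_{13}+a_{23})$. Then $\mu\le2(a_{11}+a_{22}+a_{33})\le2$ and $\E[X\mid\text{low}]=-\mu/3$. Thus $\alpha+\beta\le4\mu/3\le8/3$, and~\eqref{eq:gap} gives $\Delta<2/3$.

\subsubsection{Rounding}

Fix $i>3$. Flipping $z_i$ changes $X$ by $\pm(\lambda(z_1,z_2,z_3)+t)$, where $\lambda$ is linear and $t$ depends only on the other coordinates. For a non-constant triple $p$, both $p$ and $-p$ are low, so $|\lambda(p)|+|t|\le\Delta$. The triple $(1,1,1)$ is the sum of $(1,1,-1)$, $(1,-1,1)$ and $(-1,1,1)$. Hence at a high point the flip changes $X$ by at most $3\Delta<2$.

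Let $j$ be an integer nearest to $n/4$. Consider all choices of $j$ points with $z_1=z_2=z_3=1$ and $n-j$ low points. The corresponding sums have average $\mu(4j-n)/3$. One can pass between any two choices by flipping a coordinate $i>3$ of a high point or by replacing a low point, and each step changes the sum by less than $2$. So every closed interval of length at least $2$ that contains the average contains a sum.

If $n\not\equiv2\pmod4$, the average lies in $[-2/3,2/3]$, so some sum lies in $[-1,1]$, a contradiction. If $n\equiv2\pmod4$, the average lies in $[-4/3,4/3]$, and so does some sum. This proves the exact values, and also $\rho_n\le1/n$ for $4\mid n$.

\subsubsection{Multiples of Four}

For large $n$, the upper bound in~\eqref{eq:res4} follows from~\eqref{eq:lower} with $r=c\sqrt n$ and $\epsilon=n^{-r}$. The proof of~\eqref{eq:lower} does not use the present theorem. For bounded $n$, use $\rho_n\le1/n$ and decrease $c$.

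For the lower bound let $m=n+1$ and $a_{ii}=1/m$. Draw $a_{ij}$, $i<j$, independently and uniformly from $[-m^{-2},m^{-2}]$. The matrix is diagonally dominant, hence positive semi-definite. Fix the samples. The integer matrix $Q=\sum_kz^{(k)}(z^{(k)})^T$ has positive diagonal and rank less than $m$, so it is not diagonal. Hence $S_n=2\sum_{i<j}a_{ij}Q_{ij}$ has density at most $m^2/4$. A union bound over the $2^{nm}$ choices of samples gives a matrix for which always $|S_n|\ge2^{-nm}m^{-2}$. For $n\ge4$ this is at least $n2^{-2n^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:ball}}

For~\eqref{eq:lower} we may assume that $\sigma>0$ and $n\epsilon^2\le1$. Write $X=\sigma F_b$ with $|b|=1$, and put
\[
\psi(t)=\phi(tb),\qquad D(t)=|\psi(t)|^n-\operatorname{Re}\psi(t)^n\ge0 .
\]
Let $G_T(t)=e^{-t^2/2T^2}$ and $W_T=\int G_T|\psi|^n$. The first three steps prove that
\begin{align}\label{eq:phase}
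\int G_TD\le\frac{Cr^2}{n}W_T
\end{align}
for all $r\ge1$ and $n^{-1/2}\le T\le n^r$. Since $D\le2|\psi|^n$, we may assume in proving~\eqref{eq:phase} that $r\le c_0\sqrt n$ for a small absolute constant $c_0$. In particular, $n$ is large.

\subsubsection{Discarding Most Frequencies}

Put $\kappa=n^{-1/8}$, and let $\mathcal M$ be the set of $t$ with $|t|\le nT$ and $\dist(tb,\Lambda)\le\kappa$. By Lemma~\ref{lem:phi} and $T\le n^{\sqrt n}$,
\[
\int_{\mathbb R\setminus\mathcal M}G_TD\le CT\big(e^{-cn^{3/4}}+e^{-n^2/2}\big)\le n^{-2}.
\]
This is at most $CW_T/n$, because $|\psi(t)|\ge1-t^2/2$ gives $W_T\ge c/\sqrt n$.

\subsubsection{Bounding the Rank}

Let $\Lambda_0$ be generated by the points of $\Lambda$ within distance $\kappa$ of the segment $\{tb:|t|\le nT\}$, and let $k$ be its rank. If $k\ge1$, choose linearly independent generators $\ell_j=t_jb+e_j$, $j\le k$, with $|t_j|\le nT$ and $|e_j|\le\kappa$.

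Their Gram determinant is $(\pi/2)^{2k}$ times a positive integer. In their exterior product, every term containing $b$ twice vanishes. Therefore
\[
1\le|\ell_1\wedge\dots\wedge\ell_k|\le\kappa^k+knT\kappa^{k-1}\le2^kn^{r+1}\kappa^{k-1}.
\]
Since $2\le n^{1/16}$, we get $k\le16r+18$. Thus $d\triangleq k+1$ satisfies $d\le35r\le\sqrt n/4$.

\subsubsection{Bounding the Phase}

For $(t,\ell)\in\mathbb R\times\Lambda_0$ put
\[
x=\sqrt n\,(tb-\ell),\qquad y=(t/T,\,x).
\]
Let $\nu$ be the probability measure with density $e^{-|y|^2/2}/Z$ with respect to Lebesgue times counting measure. The cubic form $P(x)=\E_zF_x(z)^3$ satisfies $|P(x)|\le8|x|^3$ by Lemma~\ref{lem:hyper}.

If $t$ is restricted to $\tau\mathbb Z$, then $y$ ranges over a lattice of rank $d$. Apply Lemma~\ref{lem:dg} and let $\tau\to0$. The Riemann sums converge by Gaussian decay, and we obtain
\begin{align}\label{eq:nu}
\E_\nu e^{|x|^2/4}\le e^{\sqrt n/8},\quad\E_\nu\big[|x|^4+P(x)^2\big]\le Cr^2 .
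\end{align}

By Taylor's formula and Lemma~\ref{lem:hyper}, for $|v|\le c$,
\[
\log\phi(v)=-|v|^2/2-\ii P(v)/6+O(|v|^4).
\]
Because $4\mid n$, Lemma~\ref{lem:phi} gives $\psi(t)^n=\phi(x/\sqrt n)^n$. So for $|x|^2\le n^{3/4}$,
\begin{align}\label{eq:exp}
\psi(t)^n=\exp\Big(-\frac{|x|^2}2-\frac{\ii P(x)}{6\sqrt n}+O\Big(\frac{|x|^4}n\Big)\Big).
\end{align}
Using $1-\cos\theta\le\theta^2/2$ and $|e^a-1|\le|a|e^{|a|}$, we deduce
\[
D(t)\le\frac Cn\,e^{-|x|^2/2}\Big(P(x)^2+|x|^4e^{C|x|^4/n}\Big).
\]
If $|x|^2\le\sqrt n$, the last term in the bracket is $O(|x|^4)$. If $\sqrt n<|x|^2\le n^{3/4}$, it is at most $e^{|x|^2/8}\le e^{|x|^2/4-\sqrt n/8}$. Every $t\in\mathcal M$ has some $\ell\in\Lambda_0$ with $|x|^2\le n^{3/4}$. Hence~\eqref{eq:nu} gives $\int_{\mathcal M}G_TD\le CZr^2/n$.

It remains to bound $Z$. By~\eqref{eq:nu} and Markov's inequality, the event $|x|^2\le\sqrt n$ has $\nu$-probability at least $1/2$. On this event $t$ determines $\ell$, and $e^{-|x|^2/2}\le C|\psi(t)|^n$ by~\eqref{eq:exp}. So $Z\le CW_T$, and~\eqref{eq:phase} follows.

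\subsubsection{Concluding the Lower Bound}

Put $u=n\epsilon/\sqrt2$, so that $n^{-r}\le u\le\sqrt n$. Let $K(s)=2(1-\cos s)/s^2\ge0$. Then
\[
f(a)\triangleq(1-|a|/u)_+=\frac u{2\pi}\int K(ut)e^{\ii ta}dt .
\]
Put $V=\int K(ut)|\psi(t)|^ndt$. Since $\sigma\le\sqrt2$,
\begin{align}\label{eq:fejer}
\Pr[|S_n|<n\epsilon]&\ge\E f(S_n/\sigma)\notag\\
&=\frac u{2\pi}\Big(V-\int K(ut)D(t)\,dt\Big).
\end{align}

The function $|\psi|^n$ is the characteristic function of the difference $Y$ of two independent copies of $S_{n/2}/\sigma$. Hence $\E f(Y-a)\le uV/2\pi$ for all $a$. So $Y$ falls in any interval of length $u$ with probability at most $uV/\pi$. For $T_j=2^j/u$, $j\ge0$, it follows that
\[
W_{T_j}=\sqrt{2\pi}\,T_j\,\E e^{-T_j^2Y^2/2}\le C2^jV .
\]
We have $n^{-1/2}\le T_j\le n^{r+j}$ and
\[
K(ut)\le\min\{1,4/(ut)^2\}\le C\sum_{j\ge0}4^{-j}G_{T_j}(t).
\]
By~\eqref{eq:phase}, the integral in~\eqref{eq:fejer} is at most
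\[
\frac{CV}{n}\sum_{j\ge0}2^{-j}(r+j)^2\le\frac{Cr^2}nV .
\]
Finally, $K(s)\ge1-s^2/12$ gives
\begin{align*}
V&\ge\int_{-1}^1\Big(1-\frac{u^2t^2}{12}\Big)\Big(1-\frac{t^2}2\Big)^ndt\\
&\ge\sqrt{2\pi/n}\,\big(1-C(1+u^2)/n\big).
\end{align*}
As $u/\sqrt{2\pi n}=\epsilon\sqrt n/(2\sqrt\pi)$, this proves~\eqref{eq:lower}.

\subsubsection{The Matching Example}

We construct a matrix of almost maximal variance for which $S_n$ is a multiple of $h=n\epsilon$. Fix $0<\eta<1/4$. As $h\to0$, we can choose integers $k\equiv1\pmod8$ and $L\ge1$ with
\[
1-2\eta\le hk/8\le1-\eta,\qquad\eta/2<2^Lh\le\eta .
\]
In the variables $z_1,\dots,z_k,y_0,\dots,y_L$, take the form
\[
\frac h8\Big(\sum_{i=1}^kz_i\Big)^2+\frac h4\sum_{j=0}^{L-1}2^j(y_j+y_L)^2+a\,y_L^2,
\]
where $a\ge0$ makes the trace equal to $1$. On sign vectors,
\[
X=\frac h8\Big[\Big(\sum_iz_i\Big)^2-k\Big]+\frac h2\sum_{j<L}2^jy_jy_L .
\]
The two terms are independent, and the first alone gives $\sigma^2\ge2(1-2\eta)^2(1-1/k)$. Odd squares are $1$ modulo $8$, so the first term lies in $h\mathbb Z$. The second lies in $h/2+h\mathbb Z$. As $n$ is even, $S_n\in h\mathbb Z$. With $\chi(t)=\E e^{\ii tX}$,
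\[
\Pr[|S_n|<h]=\Pr[S_n=0]\le\frac h{2\pi}\int_{-\pi/h}^{\pi/h}|\chi(t)|^ndt .
\]

By Lemma~\ref{lem:hyper}, there is $t_0=t_0(\eta)\in(0,1)$ such that $|\chi(t)|\le e^{-(1-\eta)\sigma^2t^2/2}$ for $|t|\le t_0$. For $0<|t|\le\pi/h$, the second term of $X$ gives
\[
|\chi(t)|\le\prod_{j<L}|\cos(2^{j-1}ht)|=\Big|\frac{\sin(2^{L-1}ht)}{2^L\sin(ht/2)}\Big|\le\frac{2\pi}{\eta|t|}.
\]
For $t_0\le|t|\le4\pi/\eta$ and small $h$, one of the angles $2^{j-1}h|t|$ lies in $[\eta t_0/8,1]$. So the range $|t|>t_0$ contributes an exponentially small amount to the integral, uniformly in $h$. Therefore
\[
p_n(\epsilon)\le(1+o(1))\frac{h}{\sigma\sqrt{2\pi n(1-\eta)}} .
\]
Since $k\to\infty$ and $\eta$ is arbitrary, \eqref{eq:upper} follows. \qed

\subsection{Proof of Corollary~\ref{cor:size}}

Put $n_*=4\pi\gamma^2/\epsilon^2$. Then $n_*\epsilon\to0$ and $n_*\ge\log^2(1/\epsilon)$. For $n\sim n_*$, the number $r=\log(1/\epsilon)/\log n$ satisfies $1\le r=o(\sqrt n)$. By~\eqref{eq:lower}, the least admissible sample size $N$ is at most $(1+o(1))n_*$.

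Next, $p_N(\epsilon)>0$ forces $\rho_N\le\epsilon$. Since $N\epsilon\to0$, Theorem~\ref{thm:res} shows that eventually $4\mid N$, and that $N\to\infty$. Now~\eqref{eq:upper} gives $N\ge(1-o(1))n_*$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}

Note that $H(\epsilon)\le\epsilon^2/4$. We split the range of $\epsilon$ using two absolute constants $K_1,K_2$.

\subsubsection{Large Errors}

We use the chi-square bound (see~\cite{ach})
\begin{align}\label{eq:mgf}
M(t)\triangleq\E e^{tX}\le\frac{e^{-|t|}}{\sqrt{1-2|t|}},\qquad|t|<1/2 .
\end{align}
To check it, reduce by convexity and symmetry to $X=(a\cdot z)^2-1$, where $|a|=1$ and $a_i\ge0$. All moments of $X$ are then non-negative, so it suffices to take $t\ge0$. In that case
\[
\E e^{t(a\cdot z)^2}=\E\prod_i\cosh(\sqrt{2t}\,a_ig)\le\E e^{tg^2}.
\]
With $t=\epsilon/(2+2\epsilon)$, \eqref{eq:mgf} gives $M(\pm t)e^{-t\epsilon}\le e^{-H(\epsilon)}$. For $\epsilon>1$ there is no lower tail, and Markov's inequality proves~\eqref{eq:tail}.

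Let $K_1/\sqrt n\le\epsilon\le1$. We show that each tail is at most $\frac12e^{-nH(\epsilon)}$ if $K_1$ is large. We treat the upper tail; for the lower one, replace $X$ by $-X$.

If $\sigma\le1/6$, Lemma~\ref{lem:hyper} gives $M(\epsilon)\le1+\sum_{q\ge2}(e\sigma\epsilon)^q\le e^{\epsilon^2/2}$. The tail is then at most $e^{-n\epsilon^2/2}\le e^{-K_1^2/4}e^{-nH(\epsilon)}$.

If $\sigma>1/6$, tilt the law of $X$ by $e^{tX}/M(t)$, noting that $\epsilon/4\le t\le1/4$. By~\eqref{eq:mgf}, the tilted third absolute moment is at most $C$. By the Cauchy--Schwarz inequality, the tilted mean $\tilde\mu$ and variance $\tilde\sigma^2$ satisfy
\[
\tilde\sigma\sqrt{M(t)M(-t)}\ge\E|X-\tilde\mu|\ge\frac{\E|X|}2\ge\frac{\sigma^4}{2\,\E|X|^3}\ge c .
\]
So $\tilde\sigma\ge c$. By the Berry--Esseen theorem, the tilted sum falls in any interval of length $1/t$ with probability at most $C/(t\sqrt n)\le C/K_1$. Undoing the tilt,
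\[
\Pr[S_n\ge n\epsilon]\le\big(M(t)e^{-t\epsilon}\big)^n\sum_{j\ge0}\frac{Ce^{-j}}{K_1}\le\frac{C}{K_1}e^{-nH(\epsilon)}.
\]

\subsubsection{Intermediate Errors}

Let $K_2/n\le\epsilon\le K_1/\sqrt n$ and $x=\epsilon\sqrt{n/2}$. The function $e^{-x^2/2}-\Pr[|g|\ge x]$ is positive for $x>0$ and has positive derivative at $0$. So it is at least $cx$ on $[0,K_1]$. By Lemma~\ref{lem:hyper}, the Berry--Esseen theorem and $\sigma^2\le2$,
\[
\Pr[|S_n|\ge n\epsilon]\le e^{-n\epsilon^2/4}-cx+C/\sqrt n .
\]
This proves~\eqref{eq:tail} if $K_2$ is large.

\subsubsection{A Robust Form of Theorem~\ref{thm:res}}

We claim that for $j\in\{1,2,3\}$ and $0<\tau\le1/2$,
\begin{align}\label{eq:robust}
\Pr[|S_j|\le j\rho_j+8\tau]\ge c_\tau>0,
\end{align}
where $c_\tau$ does not depend on $A$. We reduce to bounded dimension by the hashing of~\cite{ccf}.

Let $k=\lceil8/\tau^2\rceil$. Let $R$ be an $m\times k$ matrix whose rows are independent and uniform among the $2k$ signed coordinate vectors, and put $B=R^TAR$. Then $\tr(B)$ has mean $1$ and variance $\sigma^2/k$. So $|\tr(B)-1|\le\tau$ with probability at least $3/4$.

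Split $[0,7]$ into $N=\lceil7/\tau\rceil$ equal intervals. Call an interval \emph{rare} if $z^TAz$ falls in it with probability less than $2^{-k-1}/N$. For each $w\in\{-1,1\}^k$, the vector $Rw$ is uniform on the cube. So with probability at least $1/2$, no value $w^TBw$ lies in a rare interval. Fix $R$ with both properties.

By Theorem~\ref{thm:res} applied to $B$, some $j$ values $w^TBw$ have a sum within $j\rho_j\tr(B)$ of $j\,\tr(B)$. These values lie in $[0,7]$, hence in intervals that are not rare. Independent samples of $z^TAz$ fall in the same intervals with probability at least $(2^{-k-1}/N)^j$. When they do, $|S_j|\le j\rho_j(1+\tau)+2j\tau$. This proves~\eqref{eq:robust}.

\subsubsection{Small Errors}

Let $\epsilon\le K_2/n$. It suffices to show that $p_n(\epsilon)\ge n\epsilon^2/4$.

If $4\mid n$ and $\epsilon\ge n^{-c\sqrt n}$ with $c$ small, then for large $n$ the bound~\eqref{eq:lower} gives $p_n(\epsilon)\ge\epsilon\sqrt n/4$. This is enough, as $\epsilon\sqrt n\le1$.

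Otherwise let $j\in\{1,2,3\}$ be the residue of $n$ modulo $4$. By Theorem~\ref{thm:res}, $n\rho_n=j\rho_j\ge1$, so $n\epsilon\ge j\rho_j+\eta$. By independence, $\Pr[|S_n|<n\epsilon]$ is at least
\[
\Pr[|S_j|\le j\rho_j+\eta/2]\cdot\Pr[|S_{n-j}|<\eta/2].
\]
Apply~\eqref{eq:robust} to the first factor and~\eqref{eq:lower}, with $r=2$, to the second. For large $n$ the product is at least $c_\eta/\sqrt n$, where $c_\eta>0$ depends only on $\eta$. For $n\ge n_0(\eta)$ this exceeds $K_2^2/(4n)\ge n\epsilon^2/4$. \qed

\section{Conclusion}

Whether Hutchinson's estimator obeys a tail bound without a leading factor at errors of order $1/n$ depends on $n$ modulo four. For three residues we have found the exact obstruction, and for large $n$ we have proved the bound just beyond it. For multiples of four we have found the asymptotic success probability when $n^{-o(\sqrt n)}\le\epsilon=o(1/n)$.

Two questions remain open. For $4\mid n$ we only place $\log(1/\rho_n)$ between the orders $\sqrt n\log n$ and $n^2$. Also, the threshold $n_0$ in Theorem~\ref{thm:tail} is not explicit, and we do not know whether~\eqref{eq:tail} holds for all $n$ with $4\nmid n$ and all $\epsilon>\rho_n$.

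\end{document}
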